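# The replay criterion: When a masked encoder can train a deconfounding causal model

Claude

*Autonomous unpublished manuscript*

## Abstract

DeCaFlow infers hidden confounders one at a time, each from its own neighborhood in the causal graph. When two confounders share a child, this encoder generally cannot represent the true posterior. The decoder is trained too, however, and may choose other latent variables that the encoder can handle. We ask when this is possible. For every graph in which each confounder has a pure proxy, we give a necessary and sufficient graphical criterion, and a polynomial-time algorithm that finds a suitable order of the confounders if one exists. If the criterion holds, every observational law of the graph has an exact fit with a tight evidence lower bound. If it fails, there is a law for which every nearly optimal fit, of any capacity, misestimates a query identifiable by do-calculus. The Ecoli70 graph fails in every order, and the observational misfit persists there for smooth continuous data. Finally, even a tight bound can mislead: with two confounders, we show that optimal fits retaining treatment overlap can be forced to return naive adjustment for the proxies.

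## 1 Masked encoders and overlapping confounders

A causal generative model is fitted once and then used to answer many causal queries. DeCaFlow, by Almodóvar et al. [1], carries this approach over to hidden confounding. It pairs a decoder that follows the causal graph with an encoder for the confounders, and maximizes the evidence lower bound (ELBO). Its guarantees apply when the trained decoder matches the observational law.

The encoder is masked. Each confounder is inferred from its children, their observed parents, and the earlier confounders with which it shares a child. It is argued in [1, §3.3] that enough capacity removes both the fitting error and the posterior error, and in [1, App. C.1] that the order of the confounders is immaterial. But a shared child makes the proxies of a later confounder informative about an earlier one, and the mask discards this information.

This observation alone does not show that anything is lost, because the decoder need not use the true confounders. It can enlarge them, store observed variables in them, or move randomness from one to another. Our question is therefore: *for which graphs can the decoder always compensate for the mask?*

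The answer depends on whether one variable can recompute, or *replay*, another from its own inputs. We prove that:

1. replay characterizes both a tight ELBO and correct estimation of identifiable queries (Theorem 1);
2. compensating for the mask can force the estimate to equal naive proxy adjustment (Theorem 4);
3. no order works for Ecoli70, the leading example of [1] (Theorem 5).

All proofs are in the appendix.

### 1.1 Related works

**Inverting a generative graph.** Webb et al. [2] construct encoder graphs that contain the posterior of *every* decoder on a given graph. Van Oostrum et al. [3] give necessary and sufficient conditions for this property. For the mask of [1] with pure proxies, it holds only when no two confounders share a child. We study the weaker property that joint training needs: for every observational law, *some* decoder has a representable posterior. Many overlapping graphs have this property, and disproving it requires excluding all other latent representations of the same data.

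**Decoders that adapt to the encoder.** Bias from variational approximations was studied by Turner and Sahani [4], and decoder adaptation was observed by Cremer et al. [5]. Dai and Wipf [6] show that nearly deterministic networks can close the gap for Gaussian autoencoders. Shekhovtsov et al. [7] characterize the tight models when both networks are conditional exponential families. Our lower bounds assume no parametric family and allow deterministic networks. Rissanen and Marttinen [8] document inconsistent causal estimates from autoencoders with a single confounder. The failures here arise from overlap between confounders.

**Hidden-variable constraints.** Recomputing a variable from shared parents is a known device for proving observational equivalence [9, 10]. Our construction combines it with cut posteriors [11]. Our counterexamples use the Bell and instrumental graphs [12, 13]. Their observed laws satisfy all constraints of these graphs, and the contradiction appears only once the encoder is included.

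## 2 Confounded models and their fits

Let $\mathcal G$ be a directed acyclic graph with observed nodes $V$ and independent hidden roots $z_1,\dots,z_K$, numbered in the encoder's order. For $v\in V$, let $\mathrm{pa}(v)$ be its observed parents and $H(v)$ the indices of its hidden parents. Let $C_k$ be the children of $z_k$. A *pure proxy* of $z_k$ is an observed node $w_k$ with no children and no parent other than $z_k$.

Data come from a structural causal model (SCM) on $\mathcal G$. Its observed variables are finite-valued or real, and its mechanisms have densities $p(x_v\mid x_{\mathrm{pa}(v)},z_{H(v)})$. We denote its observational law by $P$.

We call the SCM *smooth* if its confounders are Gaussian and its mechanisms are smooth positive densities on $\mathbb R$ that depend on every parent. Their quantile functions then give the diffeomorphic equations assumed in [1].

**Definition 1.** A *fit* is a pair $(p,q)$. The decoder $p$ is the joint law of $(z,x)$ in an SCM on $\mathcal G$ with arbitrary standard Borel latent spaces and arbitrary measurable equations, possibly deterministic. The encoder has the form

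$$
q(z\mid x)=\prod_{k=1}^K q_k\big(z_k\mid x_{C_k\cup \mathrm{pa}(C_k)},\ (z_j)_{j<k,\ C_j\cap C_k\neq\emptyset}\big). \tag{1}
$$

Maximizing the population ELBO amounts to minimizing

$$
\Delta_P(p,q)=\mathrm{KL}(Pq\,\|\,p)=\mathrm{KL}(P\,\|\,p_x)+\mathbb E_P\,\mathrm{KL}\big(q(z\mid x)\,\|\,p(z\mid x)\big), \tag{2}
$$

where $p_x$ is the observed marginal of $p$.

**Definition 2.** The *gap* $\Delta^*(P)$ is the infimum of (2) over all fits. The mask is *lossless* if $\Delta^*(P)=0$ for every SCM on $\mathcal G$.

Flows are special cases of Definition 1, so a lower bound on the gap holds for every architecture and latent dimension.

## 3 When the mask is lossless

### 3.1 The replay criterion

For a confounded node $v$, let $\ell(v)=\max H(v)$. Its *earlier siblings* are

$$
E(v)=\{u: H(u)\cap H(v)\neq\emptyset,\ \ell(u)<\ell(v)\}.
$$

**Definition 3.** The *replay set* $R(v)$ is the smallest subset of $V$ that contains $u$ whenever

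$$
\emptyset\neq H(u)\subsetneq H(v)\qquad\text{and}\qquad \mathrm{pa}(u)\subseteq \mathrm{pa}(v)\cup R(v).
$$

The *replay criterion* holds if $E(v)\subseteq R(v)$ for every confounded $v$.

Intuitively, a decoder can store the private noise of a confounded node in one of its confounders. The equation of $v$ then has everything it needs to recompute $R(v)$.

**Theorem 1.** If the replay criterion holds, every SCM on $\mathcal G$ has a fit with $\Delta_P=0$. If each confounder has a pure proxy, the following are equivalent:

i) The replay criterion holds.

ii) The mask is lossless.

iii) For every finite-valued SCM on $\mathcal G$ with positive $P$, some sequence of fits with $\Delta_P\to\Delta^*(P)$ recovers, in the limit, all interventional queries identifiable by do-calculus.

When these fail, there is a law with at most ternary variables and $\Delta^*(P)\ge c$, where $c>0$ is an absolute constant.

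A positive gap might have been harmless, with the decoder matching $P$ and all the error in the second term of (2). The equivalence with iii) shows that this cannot happen for all $P$.

**Examples.** Give each confounder a pure proxy.

- For $z_1\to a\leftarrow z_2\to b\leftarrow z_3$, the mask is lossless exactly when the middle confounder is encoded last.
- For three variables with one confounder per pair, no order is lossless.
- For $z_1\to\{t,y\}$, $z_2\to y$ and $t\to y$, both orders are lossless. Adding an instrument $s\to t$ breaks the order $(z_1,z_2)$. Adding the further edge $s\to y$ restores it.

### 3.2 Choosing the order

**Proposition 2.** One can decide in polynomial time whether some order satisfies the replay criterion, and find such an order if so.

**Remark.** If no order works, giving the encoder a few more inputs need not help. The necessity proof uses only that $q_k$ does not read the proxies $w_m$ with $m>k$. Theorem 1 is therefore unchanged if $q_k$ reads all earlier latents and *all other* observed variables. Once it reads those proxies too, it can represent the true posterior.

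### 3.3 Continuous variables

The obstruction survives smoothing whenever the decoder has bounded sensitivity to its observed inputs.

**Proposition 3.** Suppose each confounder has a pure proxy and the replay criterion fails. For every $L$, there is a smooth SCM on $\mathcal G$ such that $\Delta_P\ge c$ for every fit whose equations are $L$-Lipschitz in their observed parents. The constant $c>0$ is absolute.

The encoder and the decoder's dependence on the latents remain unrestricted. For Ecoli70 we remove the Lipschitz condition too.

## 4 Estimation of causal queries under a lossless mask

An exact fit answers every query identifiable by do-calculus. Proximal identification [14], as used in [1], also requires a completeness property of the *learned* confounder. Adapting to the mask can destroy that property.

Consider the graph

$$
z_1\to\{n_1,\dots,n_S,\,t,\,y\},\qquad z_2\to\{y,w\},\qquad t\to y,
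$$

with $z_1$ encoded first. The second confounder does not affect the treatment. The mask is lossless: an exact fit sets $z_1=n$ and $z_2=w$, and uses the observed conditionals of $t$ and $y$. This fit adjusts for the noisy proxies as if they were the confounder. We show that all good fits with overlap do the same.

Fix a probability measure $\nu$ on treatment values. For $W\ge1$, let $\mathrm{def}_p(W)$ be the total mass of

$$
\big(p(dz_1)\nu(dt)-W\,p(dz_1,dt)\big)_+ .
$$

This is the mass lost by clipping the model's inverse propensity weights at $W$. A sequence of fits *retains overlap* if $\mathrm{def}_p(W)\to0$ as $W\to\infty$, uniformly along the sequence.

**Theorem 4.** Let $|\varphi|\le1$. Suppose that $w$ is informative about $y$, in the sense that

$$
\mathbb E_P[h(w,n,t)\mid y,n,t]=\varphi(y)
$$

for some $h$ bounded by $B\ge1$. Then every fit satisfies

$$
\int\left|\mathbb E_p[\varphi(y)\mid \mathrm{do}(t)]-\int \mathbb E_P[\varphi(y)\mid n,t]\,P(dn)\right|\nu(dt)\le 9WB\sqrt{\Delta_P(p,q)}+2\,\mathrm{def}_p(W).
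$$

In particular, every minimizing sequence that retains overlap converges to naive proxy adjustment.

**A Gaussian example.** Let $z_1,z_2$ and all noises $e$ be independent standard Gaussians, and set

$$
n_i=z_1+e_i\ \ (i=1,2),\qquad t=z_1+e_t,\qquad w=z_2+e_w,\qquad y=t+z_1+z_2+e_y .
$$

The true interventional law is $\mathcal N(t,3)$, and $n_1,n_2$ are complete proxies of $z_1$.

Put $\bar y=t+(n_1+n_2+t)/4$. Then $y\mid n,t\sim\mathcal N(\bar y,9/4)$ and $w\mid y,n,t\sim\mathcal N(4(y-\bar y)/9,\,14/9)$. Thus the theorem applies to every $\varphi(y)=e^{i\omega y}$, with

$$
h=\exp\{i\omega(\bar y+9w/4)+63\omega^2/16\}.
$$

The forced limit is $\mathcal N(5t/4,\,21/8)$, which overstates the effect by 25%.

In the opposite order, a correct fit with overlap is optimal. Keep the true $z_1$, replace $z_2$ by $w$, and average the mechanism of $y$ over the true law of $z_2$ given $w$. The encoder of $z_1$ now has access to all of $x$. So the order determines whether the correct answer is among the optima with overlap.

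## 5 The Ecoli70 graph

In the graph of [1, Fig. 1], the hidden nodes `eutG` and `cspG` share the child `lacY`, whose observed parents are `asnA` and `lacA`.

- If `eutG` comes first, `lacY` must replay `yceP`. It cannot, because it lacks the parent `fixC`.
- If `cspG` comes first, `lacY` must replay `yaeM`. It cannot, because it lacks the parent `lacZ`.

Not every confounder here has a pure proxy, but the argument adapts.

**Theorem 5.** For every order of the confounders, there are a smooth SCM on the Ecoli70 graph and an $\eta>0$ such that every fit satisfies

$$
\Delta_P(p,q)\le\Delta^*(P)+\eta\quad\Longrightarrow\quad \mathrm{KL}(P\,\|\,p_x)\ge\eta .
$$

The premise $p_x=P$ of the guarantees in [1] can therefore fail with the correct graph, infinite data, unlimited capacity and exact optimization. The theorem concerns the graph. It does not quantify the error for the particular mechanisms simulated in [1].

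## 6 Concluding remarks

An encoder mask restricts which observational laws and causal effects a model can learn. With pure proxies, the replay criterion determines exactly when the decoder can remove the first restriction. Theorem 4 shows that the second can remain even then.

**Limitations.** Necessity needs some assumption such as pure proxies, since a complete graph on $V$ fits every law without latents. Our exact fits use deterministic equations. For finite variables, mixing in a little noise approximates them in loss, but we do not prove a general approximation theorem for flows. We also do not determine the exact criterion when all variables are continuous and the decoder is unrestricted. There a variable may carry hidden messages in its fine digits, a phenomenon related to the non-testability of instruments for continuous treatments [15].

**Future work.** It would be useful to extend the criterion to masks that read some of the later proxies, and to find the smallest mask that preserves a given proximal query.

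# Appendix

We write $\mathrm{TV}$ for the largest difference in probability over events. Pinsker's inequality gives $\Delta_P(p,q)\ge2\,\mathrm{TV}(Pq,p)^2$.

## A The replay criterion

### A.1 Sufficiency

Assume the criterion and fix an SCM. We first rewrite it on a larger graph whose confounders have disjoint children, and then remove the extra edges by replay.

**Step 1: a forest of confounders.** Let $N_k=\{v:\ell(v)=k\}$ and $B_k=C_k\setminus N_k$. If $B_k\ne\emptyset$, set $\pi(k)=\min_{v\in B_k}\ell(v)>k$. Regard $\pi(k)$ as the parent of $k$ in a forest. Let $T_k$ be the subtree rooted at $k$, and put $U_k=\bigcup_{i\in T_k}N_i$. We need two facts.

- *$B_k\subseteq C_{\pi(k)}$.* Choose $u\in B_k$ with $\ell(u)=\pi(k)$. For $v\in B_k$, either $\ell(v)=\pi(k)$, or $u\in E(v)$ and hence $\pi(k)\in H(u)\subseteq H(v)$.
- *If $\pi(i)=j$, then $B_j\subseteq B_i$.* Choose $u\in B_i$ with $\ell(u)=j$. For $v\in B_j$ we have $u\in E(v)$, so $i\in H(v)$.

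Iterating the first fact up the forest and the second down it gives

$$
H(v)=\{k\}\ \cup\bigcup_{j:\ \pi(j)=k,\ v\in C_j}T_j\qquad(v\in N_k). \tag{3}
$$

Consequently $H(u)\subseteq T_j$ for $u\in U_j$, and $U_j\subseteq E(v)$ for $v\in B_j$.

**Step 2: a larger graph.** Form $\mathcal G^+$ by giving each confounded $v$ the observed parents

$$
\mathrm{pa}^+(v)=\mathrm{pa}(v)\cup E(v)\cup\mathrm{pa}(E(v)).
$$

If $a\in R(v)$, then $H(a)\subseteq H(v)$, so $E(a)\subseteq E(v)\subseteq R(v)$. Hence

$$
\mathrm{pa}^+(a)\subseteq \mathrm{pa}(v)\cup R(v)\qquad\text{for all }a\in R(v)\cup\{v\}. \tag{4}
$$

The graph $\mathcal G^+$ is acyclic. Otherwise, take a cycle with the fewest added edges, and follow it backwards from an added edge $a\to v$. By (4), it stays in $R(v)$ until it meets $\mathrm{pa}(v)$. This happens before it returns to $v$, because $v\notin\mathrm{pa}(v)\cup R(v)$. The original edge from that parent to $v$ closes a cycle with fewer added edges, a contradiction.

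**Step 3: separating the confounders.** Define

$$
Q_k(x)=\int\prod_{u\in U_k}p(x_u\mid x_{\mathrm{pa}(u)},z_{H(u)})\prod_{i\in T_k}p(dz_i).
$$

This integrates to one over $x_{U_k}$, so it is finite almost everywhere. Let $\rho_k(dz_{T_k}\mid x)$ be the measure under the integral, normalized, and use the prior where $Q_k\in\{0,\infty\}$. It depends only on $x_{U_k\cup\mathrm{pa}(U_k)}$. Put

$$
L_k(x)=\int\prod_{v\in N_k}p(x_v\mid x_{\mathrm{pa}(v)},z_{H(v)})\ p(dz_k)\prod_{\pi(j)=k}\rho_j(dz_{T_j}\mid x).
$$

Then $Q_k=L_k\prod_{\pi(j)=k}Q_j$ almost everywhere. Multiplying over the roots of the forest gives

$$
P(x)=\prod_{H(v)=\emptyset}p(x_v\mid x_{\mathrm{pa}(v)})\ \prod_kL_k(x). \tag{5}
$$

Represent $\rho_j(\cdot\mid x)$ as the law of a measurable function $\hat z_{T_j}(\omega_j,x_{U_j\cup\mathrm{pa}(U_j)})$ of an independent uniform seed $\omega_j$. With $e_v$ the exogenous noise of $v$, define the independent latents

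$$
\zeta_k=\big(z_k,\ (\omega_j)_{\pi(j)=k},\ (e_v)_{v\in N_k}\big).
$$

Generate $v\in N_k$ by its original equation, with $\hat z_{T_j}$ in place of each $z_{T_j}$ in (3). Leave the unconfounded equations unchanged. This is an SCM with the observed edges of $\mathcal G^+$, in which $\zeta_k$ has children $N_k$.

Conditionally on all $z_k$ and $\omega_j$, the density of $x$ is the product of the mechanism densities. Integrating these variables out at fixed $x$ gives (5). The new SCM therefore has observational law $P$. Since the sets $N_k$ are disjoint, d-separation gives

$$
\zeta_k\ \perp\ (x,\zeta_{-k})\ \mid\ x_{N_k\cup\mathrm{pa}^+(N_k)} . \tag{6}
$$

**Step 4: returning to $\mathcal G$.** Fix $v\in N_k$. By (4) and induction along $\mathcal G^+$, every $x_a$ with $a\in R(v)\cup\{v\}$ is a function of $x_{\mathrm{pa}(v)}$ and $\zeta_{H(v)}$. Taking $a=v$ gives equations on $\mathcal G$ that generate the same joint law $p$ of $(\zeta,x)$.

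Likewise, every $x_a$ with $a\in R(v)$ is a function of $x_{N_k\cup\mathrm{pa}(v)}$ and $\zeta_{H(v)\setminus\{k\}}$: read it directly if $a\in N_k$, and recompute it otherwise. Thus $q_k$ can compute the conditioning variables of (6) from the inputs allowed in (1), and can sample from $p(\zeta_k\mid x,\zeta_{<k})$. Hence $Pq=p$ and $\Delta_P=0$. ∎

### A.2 Necessity

All failures reduce to two small experiments. Let $\lambda,\sigma\in\{0,1\}$ and $d\in\{0,1,2\}$ be independent and uniform. Set $\tau=d$ if $d\le1$, and $\tau=\lambda$ if $d=2$. The observed *labels* are:

- **Type I:** $(\sigma,d,\tau,\gamma)$, with $\gamma=\sigma\lambda$.
- **Type II:** $(d,\tau,\gamma)$, with $\gamma=\tau\lambda$.

**Lemma A.1.** There is an absolute $c_0>0$ such that $\mathrm{TV}(J,p)\ge c_0$ whenever $J$ and $p$ are joint laws of the labels and a further variable $\Lambda$ satisfying:

a) Under $J$, the labels have the law above, and $\Lambda$ is independent of $d$ given the other labels.

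b) The law $p$ factorizes as

$$
\begin{aligned}
&p(d\Lambda)\,p(\sigma)\,p(d)\,p(\gamma\mid\sigma,\Lambda)\,p(\tau\mid\gamma,d,\Lambda)&&\text{in Type I},\\
&p(d\Lambda)\,p(d)\,p(\tau\mid d,\Lambda)\,p(\gamma\mid\tau,\Lambda)&&\text{in Type II}.
\end{aligned}
$$

*Proof.* Let $\delta=\mathrm{TV}(J,p)$, and write $\approx$ for equality up to an absolute multiple of $\delta$. Making $p(\sigma)$ and $p(d)$ uniform changes $p$ by at most $2\delta$, so assume that they are.

In Type I, let $A(\Lambda)=p(\gamma=0\mid\sigma=1,\Lambda)$, and let $J',p'$ be the laws conditioned on $\sigma=0$. In Type II, let $A(\Lambda)=p(\gamma=0\mid\tau=1,\Lambda)$, $J'=J$ and $p'=p$. Put

$$
\alpha=\mathbb E_pA,\qquad r=\mathbb E_{p'}[A\,\mathbf 1\{d=2,\tau=1\}].
$$

Under $J'$, the events $\{d=0\}$ and $\{d=2,\tau=0\}$ have probabilities $1/3$ and $1/6$, and all labels other than $d$ vanish on both. By a),

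$$
\mathbb E_{J'}[A\,\mathbf 1\{d=0\}]=2\,\mathbb E_{J'}[A\,\mathbf 1\{d=2,\tau=0\}].
$$

Evaluating both sides under $p'$ gives $\alpha/3\approx2(\alpha/3-r)$. Thus $\alpha\approx6r$.

In Type II,

$$
r=p(d=2,\tau=1,\gamma=0)\approx0,\qquad \alpha\ge p(\tau=1,\gamma=0\mid d=1)\approx\tfrac12 .
$$

In Type I, $\alpha=p(\gamma=0\mid\sigma=1)\approx1/2$. Since $p'(\gamma=1)\approx0$,

$$
\begin{aligned}
r&\approx\mathbb E_{p'}[A\,\mathbf 1\{d=2,\gamma=0,\tau=1\}]\\
&\le\tfrac13\,\mathbb E_p\big[A(\Lambda)\,p(\tau=1\mid\gamma=0,d=2,\Lambda)\big]\\
&=p(d=2,\gamma=0,\tau=1\mid\sigma=1)\approx0 .
\end{aligned}
$$

In both types, $1/2$ is at most an absolute multiple of $\delta$. ∎

**Locating an experiment in the graph.** Suppose $u\in E(v)\setminus R(v)$. Any node $a\notin R(v)$ with $\emptyset\ne H(a)\subsetneq H(v)$ has a parent outside $\mathrm{pa}(v)\cup R(v)$. Walking backwards from $u$, we therefore find a directed path $s\to\dots\to u$, possibly with $s=u$. Its nodes before $u$ are not parents of $v$, and

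$$
H(s)=\emptyset,\qquad H(s)\not\subseteq H(v),\qquad\text{or}\qquad H(s)=H(v).
$$

In the last case $u\in E(s)$, and we rename $s$ as $v$. This leaves two cases.

- **Case I.** The node $u$ is not a descendant of $v$. There is a path as above, and $s$ is either unconfounded or has a parent $z_i$ with $i\notin H(v)$.
- **Case II.** The node $u\in E(v)$ is a descendant of $v$. Here we use any directed path from $v$ to $u$.

Let $m=\ell(v)$ and choose $j\in H(u)\cap H(v)$, so that $j<m$. Neither $v$ nor any node of the path is a pure proxy, since each has a child, an observed parent, or two hidden parents.

**The data.** Set $z_j=\lambda$, $z_m=x_{w_m}=d$ and $x_v=\tau$.

In Case I, take $\sigma$ to be the private noise of $s$ if $s$ is unconfounded, and otherwise set $z_i=x_{w_i}=\sigma$. The path nodes before $u$ equal $\sigma$, and $x_u=\sigma\lambda$. In Case II, the path nodes before $u$ equal $\tau$, and $x_u=\tau\lambda$.

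All other variables are $0$. This is an SCM on $\mathcal G$ in which $w_m$ is ternary and all other observed nodes are binary. Call its law $P$.

**Lemma A.2.** Every fit satisfies $\mathrm{TV}(Pq,p)\ge c_0/2$.

*Proof.* Let $\delta=\mathrm{TV}(Pq,p)$. Take $\Lambda=z_{H(v)\setminus\{m\}}$ in Case I and $\Lambda=z_{<m}$ in Case II.

The factors $q_1,\dots,q_{m-1}$ do not read $w_m$. Under $P$, the remaining variables are functions of the labels other than $d$. So a) holds under $Pq$.

Under $p$, define labels by evaluating the fitted equations with the same latents and noises, but with modified observed inputs. Always read $d$ from $w_m$.

In Case I, read $\sigma$ from $w_i$, or evaluate the equation of the unconfounded $s$ with its parents at $0$. Obtain $\gamma$ from the equation of $u$, with its parents on the path at $\sigma$ and its other observed parents at $0$. Obtain $\tau$ from the equation of $v$, with $u$ at $\gamma$ if it is a parent, and all other observed parents at $0$. Then $\sigma,d,\Lambda$ are independent. Moreover, $(\sigma,\gamma,\Lambda)$ is independent of $(z_m,e_{w_m},e_v)$, because $m\notin H(u)$. This gives the Type I factorization.

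In Case II, obtain $\tau$ from the equation of $v$ with its observed parents at $0$. Obtain $\gamma$ from the equation of $u$, with its parents on the path at $\tau$ and its other observed parents at $0$. Then $\gamma$ is a function of $(\tau,\Lambda,e_u)$, which gives the Type II factorization.

On the event $x\in\operatorname{supp}P$, the substituted inputs equal the actual ones. This follows from acyclicity, the fact that proxies have no children, and the stated properties of the path. The event has $p$-probability at least $1-\delta$. Lemma A.1 now gives $c_0\le2\delta$. ∎

For any other law $P'$, we have $\mathrm{TV}(P'q,Pq)=\mathrm{TV}(P',P)$. Therefore

$$
\mathrm{TV}(P',P)\le c_0/4\quad\Longrightarrow\quad\Delta^*(P')\ge c:=c_0^2/8. \tag{7}
$$

### A.3 From a positive gap to a biased decoder

**Lemma A.3.** Consider an SCM whose mechanism densities satisfy $k_v\le Mb_v$, for fixed positive densities $b_v(x_v)$. Let $P_\theta$ be the observational law with mechanisms $(1-\theta)b_v+\theta k_v$. Suppose $\Delta^*(P_T)>0$ for some $T<1$. Then there are $\theta\in(0,T)$ and $\eta>0$ such that every fit with $\Delta_{P_\theta}\le\Delta^*(P_\theta)+\eta$ has $\mathrm{KL}(P_\theta\|p_x)\ge\eta$.

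*Proof.* On $[0,T]$, the logarithms of the mechanisms have uniformly bounded derivatives in $\theta$. So, for some constant $C$, the ratio $r=dP_{\theta+h}/dP_\theta$ satisfies $|r-1|\le Ch$ whenever $0\le\theta\le\theta+h\le T$. In particular, $\mathrm{KL}(P_{\theta+h}\|P_\theta)\le C^2h^2$.

Suppose the conclusion fails. Then each $\theta\in(0,T)$ has a minimizing sequence with $\mathrm{KL}(P_\theta\|p^n_x)\to0$. So does $\theta=0$, since $P_0$ is a product law and has an exact fit.

The expected negative part of $\log(dP_\theta/dp^n_x)$ under $P_\theta$ is at most $\mathrm{TV}(P_\theta,p^n_x)$. This logarithm therefore tends to zero in $L^1(P_\theta)$. Let $g_n(x)\ge0$ be the posterior divergence in (2). Using the same fits for $P_{\theta+h}$ gives

$$
\Delta^*(P_{\theta+h})\le \mathrm{KL}(P_{\theta+h}\|P_\theta)+\mathbb E_{P_\theta}\Big[r\log\frac{dP_\theta}{dp^n_x}\Big]+\mathbb E_{P_\theta}[r\,g_n].
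$$

Letting $n\to\infty$, we obtain

$$
\Delta^*(P_{\theta+h})\le C^2h^2+(1+Ch)\,\Delta^*(P_\theta).
$$

Iterate from $\Delta^*(P_0)=0$ with $h=T/N$. This gives $\Delta^*(P_T)\le e^{CT}C^2T^2/N$ for every $N$, a contradiction. ∎

*Proof of Theorem 1.* Section A.1 gives an exact fit under i). This implies ii), and also iii) by the definition of identifiability.

If i) fails, (7) shows that ii) fails, with the stated constant. Apply Lemma A.3 to the SCM of Section A.2, with uniform $b_v$. By (7), $\Delta^*(P_T)>0$ for $T$ close to $1$. We obtain a positive law $P_\theta$ to which the marginals $p_x$ of no minimizing sequence converge.

Partition $V$ into *districts*, the connected components under sharing a confounder. Tian and Pearl [16] show that every SCM on $\mathcal G$ satisfies

$$
p(x)=\prod_D p\big(x_D\mid\mathrm{do}(x_{V\setminus D})\big),
$$

and that each factor is identifiable at positive laws. If a minimizing sequence recovered all these factors, its marginals would converge to $P_\theta$. Hence iii) fails. ∎

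### A.4 Proof of Proposition 2

The sets $R(v)$ do not depend on the order, and each is computed in one topological pass. Let $D(v)$ be the nodes outside $R(v)$ that share a confounder with $v$. The criterion says that $\ell(u)\ge\ell(v)$ for all $u\in D(v)$.

Fill the order from last to first. At each stage, let $F$ be the confounded nodes with no hidden parent placed yet. Call an unplaced $z_m$ *admissible* if

$$
D(v)\cap F\subseteq C_m\qquad\text{for all }v\in C_m\cap F.
$$

An order satisfies the criterion exactly when each of its placements is admissible. The algorithm places any admissible confounder, and stops if there is none.

Admissibility is preserved when $F$ shrinks. If a valid order exists, its last unplaced confounder is therefore admissible at every stage, and the algorithm does not stop early. ∎

## B Continuous variables

Let $P$ be a discrete law built as in Section A.2. Let $P^\epsilon$ be the law of $X=x+\epsilon\xi$, where $x\sim P$ and $\xi$ is an independent standard Gaussian vector.

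For small $\epsilon$, there is a smooth SCM as close to $P^\epsilon$ in total variation as we need. Obtain the discrete latents by thresholding Gaussians. Let each node round its parents, apply its discrete mechanism, and add $\epsilon\xi_v$. The resulting law differs from $P^\epsilon$ only through rounding errors, whose probability vanishes with $\epsilon$. Smooth the thresholds and roundings on sets of small probability. Finally, add a tiny multiple of $\tanh$ of each parent, so that every edge is active.

The mechanisms are then Gaussians, or mixtures of two, with bounded means and variance $\epsilon^2<1$. Each is bounded by a multiple of the standard Gaussian density.

### B.1 Proof of Proposition 3

Measure Lipschitz constants in the maximum norm. Let $\beta$ be the probability that $\|\epsilon\xi\|_\infty>1/(4L+4)$. For a given fit, put $\delta=\mathrm{TV}(P^\epsilon q,p)$.

Under $P^\epsilon q$, condition a) holds for the labels of the underlying $x$, because $\Lambda$ is generated without $X_{w_m}$. These labels agree with the rounded labels of $X$ except with probability at most $\beta$.

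Under $p$, define the labels as in Lemma A.2, rounding each to its alphabet. With probability at least $1-\delta-\beta$, the vector $X$ lies within $1/(4L+4)$ of a point of $\operatorname{supp}P$. On this event, replacing observed inputs by their discrete values leaves each output within $1/4$ of its discrete value. No label changes.

Lemma A.1 gives $c_0\le2\delta+2\beta$. Choose $\epsilon$ and the smooth SCM so that $\beta$ and the approximation error sum to at most $c_0/4$. Pinsker's inequality then bounds the loss for that SCM below by $c_0^2/8$. ∎

### B.2 Proof of Theorem 5

We use the following parent sets from [1, Fig. 1].

| Node | Hidden parents | Observed parents |
|---|---|---|
| `fixC` | `b1191` | none |
| `sucA` | `eutG` | none |
| `yeoC` | `cspG` | none |
| `yceP` | `eutG` | `fixC` |
| `lacA` | `cspG` | `asnA` |
| `lacY` | `eutG`, `cspG` | `asnA`, `lacA` |
| `yaeM` | `cspG` | `lacA`, `lacZ` |
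| `asnA` | none | `ygcE` |
| `lacZ` | none | `asnA`, `lacA`, `lacY` |

The confounder `b1191` shares no child with the other two, so its position is irrelevant. Build a Type I law $P$ as follows, with all other observed variables equal to $0$.

| Order | $\lambda$ | $\sigma$ | $\gamma$ | $\tau$ | $d$ | $\Lambda$ |
|---|---|---|---|---|---|---|
| `eutG` before `cspG` | `eutG` | `fixC` | `yceP` | `lacY` | `yeoC` | `eutG` |
| `cspG` before `eutG` | `cspG` | `lacZ` | `yaeM` | `lacY` | `sucA` | (`cspG`, `asnA`, `lacA`) |

In each row, $d$ is supplied by the later confounder. Take any fit, and let $\delta=\mathrm{TV}(P^\epsilon q,p)$.

The node displaying $d$ is neither a child of the earlier confounder nor a parent of one of its children. That confounder's encoder also reads no other latent. Thus a) holds for the underlying discrete labels.

Under $P^\epsilon$, each of the unconfounded nodes `asnA` and `lacZ` is independent of its parents. Replacing the fitted mechanism of such a node $s$ by its marginal $P^\epsilon_s$ changes $p$ in total variation by

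$$
\mathrm{TV}\big(p_{\mathrm{pa}(s),s},\ p_{\mathrm{pa}(s)}\otimes P^\epsilon_s\big)\le2\delta .
$$

Doing this for both nodes in turn gives an SCM $\tilde p$ within $9\delta$ of $P^\epsilon q$, in which both are exogenous.

Read the labels under $\tilde p$ by rounding. The parent table shows that $\sigma,d,\Lambda$ are independent and that $(\sigma,\gamma)\perp(d,\tau)\mid\Lambda$. So b) holds, with no regularity assumption on the equations. Lemma A.1 gives $c_0\le9\delta+\beta$, where $\beta$ is now the probability of a rounding error under $P^\epsilon$.

For small $\epsilon$, it follows that $\delta\ge c_0/10$ for all fits. Choose a smooth SCM whose law is within $c_0/20$ of $P^\epsilon$, and form its laws $P_\theta$ with standard Gaussian $b_v$. Then $\Delta^*(P_T)>0$ for $T$ close to $1$. Lemma A.3 supplies the required law, and its SCM is smooth because $\theta>0$. ∎

## C Proof of Theorem 4

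Let $J=Pq$ and $\delta=\mathrm{TV}(J,p)$. Put

$$
\bar\varphi(n,t)=\mathbb E_P[\varphi(y)\mid n,t],\qquad \mu(z_1,t)=\iint\varphi(y)\,p(dy\mid t,z_1,z_2)\,p(dz_2).
$$

Both are bounded by one. Choose $g(z_1,n,t)$ with $|g|\le1$ and $g\,(\mu-\bar\varphi)=|\mu-\bar\varphi|$. Since $z_2\perp(z_1,n,t)$ under $p$,

$$
\mathbb E_p|\mu-\bar\varphi|=\mathbb E_p[g(\varphi-\bar\varphi)]\le\big|\mathbb E_J[g(\varphi-\bar\varphi)]\big|+4\delta .
$$

The mask gives $z_1\perp w\mid n,t,y$ under $J$. Hence $\mathbb E_J[g\varphi]=\mathbb E_J[gh]$.

The graph gives $w\perp(z_1,n,t)$ under $p$. So the $J$-law of $(z_1,n,t,w)$ is within $3\delta$ of $J_{z_1,n,t}\otimes P_w$. Also $\int h(w,n,t)\,P(dw)=\bar\varphi(n,t)$, because $w\perp(n,t)$ under $P$. It follows that $|\mathbb E_J[g(h-\bar\varphi)]|\le6B\delta$, and therefore

$$
\mathbb E_p|\mu-\bar\varphi|\le10B\delta .
$$

Under $p$ we have $n\perp t\mid z_1$. Changing measure from $p(dz_1,dt)$ to $p(dz_1)\nu(dt)$ gives

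$$
\iint|\mu(z_1,t)-\bar\varphi(n,t)|\ p(dz_1,dn)\,\nu(dt)\le10WB\delta+2\,\mathrm{def}_p(W).
$$

Finally, $\mathbb E_p[\varphi(y)\mid\mathrm{do}(t)]=\int\mu(z_1,t)\,p(dz_1)$, and replacing $p(dn)$ by $P(dn)$ costs at most $2\delta$. The total error is at most $12WB\delta+2\,\mathrm{def}_p(W)$. Pinsker's inequality gives $12\delta\le9\sqrt{\Delta_P(p,q)}$, which proves the bound. ∎
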